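# Localization without weak interaction in attractive Factorial hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing dimension-free error bounds for local filtering and smoothing in Factorial hidden Markov models require the observations to be nearly uninformative. We remove this requirement for attractive models, meaning those with log-supermodular transition probabilities and likelihood factors, when the data are generated by the model. On every factor graph and at every signal-to-noise ratio, discarding the observations beyond distance $m$ gives an average local error $O(\log m/m)$ in smoothing and $O(\sqrt{\log m/m})$ in filtering. The constants depend on the strength of interaction at a single site, but not on the dimension or the time horizon. A key step is an inequality which converts Kullback–Leibler divergence from the posterior into local error, with a constant that does not involve the likelihood. It also gives error bounds for the structured variational approximation of Ghahramani and Jordan, and for the Graph Filter and Smoother of Rimella and Whiteley. The results cover the latter authors' Gaussian example for every noise level and every positive transition matrix.

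## 1 Introduction

A Factorial hidden Markov model (FHMM), introduced by Ghahramani and Jordan (1997), explains a data sequence by $M$ hidden Markov chains which are independent a priori. Conditioning on the data couples the chains, and the forward-backward algorithm then has a cost exponential in $M$. Variational methods avoid this cost by fitting a product distribution to the posterior. Local methods avoid it by updating each group of chains from nearby data only.

The analysis of such approximations goes back to Boyen and Koller (1998), who bounded the accumulated error in terms of the errors made at individual steps. Rebeschini and van Handel (2015a) proved dimension-free bounds for block particle filters, and Finke and Singh (2017) did so for smoothers. For FHMMs, Rimella and Whiteley (2022) introduced the Graph Filter and Smoother, which discard the likelihood factors beyond a distance $m$ in a factor graph.

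The last three works rest on Dobrushin's comparison theorem and so need weak interaction. In an FHMM the chains interact through the data. Weak interaction then means that every likelihood factor is nearly constant, so that the data carry little information. Rimella and Whiteley observed dimension-free errors numerically at parameter values where their theorems do not apply. They raised the problem of loosening their assumptions, and noted that the error of variational methods for FHMMs had not been quantified.

Some hypothesis is needed. Rebeschini and van Handel (2015b) showed that conditioning on accurate local observations can create long-range order in an i.i.d. signal. They also proved a qualitative mixing result for monotone random fields observed site by site. For static models, El Alaoui and Montanari (2021) proved that local estimates are asymptotically optimal on amenable graphs, provided that a fraction of the hidden states is revealed, and for almost every value of that fraction. They showed that this can fail on random regular graphs. To our knowledge, no earlier localization bound for a class of FHMMs holds both at every signal strength and on every graph.

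### 1.1 Setting and Contributions

We replace smallness of the interactions by a condition on their sign, and we measure error in expectation over data drawn from the model. The sign condition holds for paired comparisons and noisy differences on any graph, and for noisy pairwise sums on a bipartite graph. The posterior may then be a low-temperature Ising model in a field of mixed sign. For arbitrary fields, approximating the normalizing constant of such a model is as hard as approximately counting independent sets in bipartite graphs (Goldberg and Jerrum, 2007; see Liu and Yin, 2026, for recent progress). We show that when the field comes from the model's own data, the posterior is local.

1. Theorem 1 bounds the local error of any approximation in terms of its Kullback–Leibler divergence from the posterior. Corollary 2 deduces a bound for the structured variational approximation which is uniform in the degrees of the graph.
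2. Theorem 3, the main result, bounds the error of localization. It needs no weak interaction, amenability or revealed states, and there are no exceptional parameter values. Corollary 4 deduces dimension-free stability of the filter.
3. Theorem 5 shows that the Graph Filter and Smoother are accurate, at any signal strength, whenever the blocks have relatively small boundaries.

The proofs represent a posterior sample as a function of the data and of independent uniform variables. We round this function to a local one while losing little in the variational objective. We then show that any nearly optimal sampler is close to the exact one. The reason is that the coordinatewise maximum of the two samplers is again nearly optimal. Averaged over the data, its law is therefore close to the prior, and this prevents it from lying much above an exact sample.

Several ingredients are borrowed. Writing entropy as the value of an adapted control follows Boué and Dupuis (1998). The lattice inequality for entropy is the mechanism in the transport proof of the four functions theorem by Gozlan et al. (2019). Rounding at a common threshold is due to Lovász (1983); see also Bach (2019). Comparing ordered states through their means goes back to Lebowitz and Martin-Löf (1972), and our argument with time windows resembles that of Aizenman and Peled (2019).

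Section 2 defines the models and Section 3 states the results. Section 4 gives examples and discusses the hypotheses. Section 5 concludes. All proofs are in Appendix A.

## 2 Factorial hidden Markov models, filtering and smoothing

Let $\mathbb X=\{0,\dots,L-1\}$ with $L\ge2$, and let $V$ be a set of $M$ elements. The chains $(X^v_t)_{0\le t\le T}$, $v\in V$, are independent, with arbitrary initial laws and transition probabilities $p^v_t$ on $\mathbb X$.

A factor graph joins each $f$ in a finite set $F$ to a nonempty set $N(f)\subseteq V$. We write $N(v)$ for the factors joined to $v$. Given the chains, the observations $Y^f_t$, for $f\in F$ and $1\le t\le T$, are independent, with densities $g^f_t(X_t^{N(f)},\cdot)$ on standard Borel spaces. All expectations refer to this joint law.

### 2.1 Attractive models

A function $\psi$ on $\mathbb X^S$ is *supermodular* if $\psi(x\vee z)+\psi(x\wedge z)\ge\psi(x)+\psi(z)$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. The following is assumed throughout.

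**Assumption A.** All $p^v_t$ and $g^f_t$ are positive. The functions $\log p^v_t(\cdot,\cdot)$ and $\log g^f_t(\cdot,y)$, for each $y$, are supermodular. Also $\mathbb E|\log g^f_t(x,Y^f_t)|<\infty$ for each $x$.

It suffices that this holds after relabelling the states, separately for each $v$ and $t$.

We call $I=V\times\{1,\dots,T\}$ the set of *sites*, and write $X=(X_i)_{i\in I}$. A *link* $e$ has a scope $S_e\subseteq I$ and a function $\psi_e$ on $\mathbb X^{S_e}$. There are two kinds:

- the observation link $e=(f,t)$, with $S_e=N(f)\times\{t\}$, $Y_e=Y^f_t$ and $\psi_e=\log g^f_t(\cdot,Y_e)$;
- for $t\ge2$, the transition link with $S_e=\{(v,t-1),(v,t)\}$ and $\psi_e=\log p^v_t$.

Let $(x_i,0)$ be the configuration equal to $x_i$ at $i$ and to zero elsewhere. The interaction of a link, and its strength, are
$$
H_e(x)=\psi_e(x)-\psi_e(0)-\sum_{i\in S_e}\big[\psi_e(x_i,0)-\psi_e(0)\big],\qquad \lambda_e=\max H_e-\min H_e .
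$$
Each $H_e$ is supermodular. Our bounds involve two quantities:
$$
\Gamma_\ell=1+\max_{i\in I}\sum_{e:\,i\in S_e}\|\lambda_e\|_{\mathbb L^\ell}\quad(1\le\ell\le\infty),\qquad\qquad \tau=\frac{L-1}{1-\rho}.
$$
Here $\rho<1$ is the largest total variation distance between two rows of any one of the matrices $p^v_t$. Both quantities are local, and neither is required to be small.

### 2.2 Filtering and Smoothing

Let $\mu$ be the law of $X$ and $\Pi=\mathbb P(X\in\cdot\mid Y)$ the posterior. Then
$$
\log\Pi(x)=\text{const}+\sum_{i\in I}u_i(x_i)+\sum_e H_e(x), \tag{1}
$$
where $u_i$ depends on the data only through the $Y_e$ with $i\in S_e$. The smoothing distribution $\pi_{t|T}$ is the time-$t$ marginal of $\Pi$, and the filtering distribution is $\pi_t=\pi_{t|t}$.

The local total variation distance $\|\nu-\nu'\|_J$ is the total variation distance between the marginals on $J$. For an array $\varepsilon=(\varepsilon_i)_{i\in I}$ we write
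$$
\operatorname{rms}_t(\varepsilon)=\Big(\frac1M\sum_{v\in V}\varepsilon_{v,t}^2\Big)^{1/2},\qquad \operatorname{rms}(\varepsilon)=\Big(\frac1{MT}\sum_{i\in I}\varepsilon_i^2\Big)^{1/2}.
$$
A bound on $\operatorname{rms}_t$ covers filtering, by taking $T=t$.

## 3 Approximate filtering and smoothing

### 3.1 From Kullback–Leibler divergence to local error

A divergence of size $o(MT)$ usually says nothing about marginals. For example, selecting one of two equally weighted modes costs only $\log2$. Our first result shows that attractive posteriors behave better.

**Theorem 1.** *Let $Q$ be a distribution on $\mathbb X^I$ depending measurably on $Y$. There are numbers $\varepsilon_i\ge0$ such that $\mathbb E\|Q-\Pi\|_J\le\sum_{i\in J}\varepsilon_i$ for all $J\subseteq I$, and*
$$
\sum_{i\in I}\varepsilon_i^2\le\tau^2\,\mathbb E\,\mathrm{KL}(Q\,\|\,\Pi).
$$

The constant depends on neither the likelihood nor the factor graph. The divergence is in the direction that variational methods minimize. In particular, the structured approximation of Ghahramani and Jordan (1997) minimizes it over distributions under which the $M$ chains are independent.

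**Corollary 2.** *Suppose that each factor involves at most two chains and that no two factors involve the same pair. Suppose that the mixed second differences of every $\log g^f_t(\cdot,y)$ are at most $\chi$. If $Q$ is a global minimizer in the structured variational family, then Theorem 1 holds with*
$$
\operatorname{rms}(\varepsilon)\le\tau(L-1)\sqrt{\chi/8}.
$$

Here $\chi$ bounds the strength of a single pair, whereas a Dobrushin condition would constrain the sum over all neighbours. For a fixed total signal-to-noise ratio per chain, however large, the error therefore vanishes as that total is spread over more neighbours.

### 3.2 Localized filter and smoother

Call two sites adjacent if they lie in a common scope. Let $B_m(J)$ be the set of sites within $m$ steps of $J\subseteq I$. Let $O_m(J)$ be the set of observation links whose scope meets $B_m(J)$. For a set $O$ of observation links, write
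$$
\Pi_O=\mathbb P(X\in\cdot\mid Y_e,\ e\in O).
$$

**Theorem 3.** *For each integer $m\ge2$ there are numbers $\varepsilon_i\ge0$ such that*
$$
\mathbb E\|\Pi-\Pi_O\|_J\le\sum_{i\in J}\varepsilon_i\qquad\text{for all }J\subseteq I\text{ and all }O\supseteq O_m(J),
$$
*and, for every real $\ell\in[2,m]$ and every $t\in\{1,\dots,T\}$,*
$$
\operatorname{rms}(\varepsilon)\le E_m,\qquad \operatorname{rms}_t(\varepsilon)\le\sqrt{2m/\ell}\;E_m,\qquad\text{where } E_m=16\,\tau^2\,\Gamma_\ell\,\ell\,m^{-\ell/(\ell+1)}.
$$
*In particular, for $m\ge8$,*
$$
\operatorname{rms}(\varepsilon)\le44\,\tau^2\Gamma_\infty\frac{\log m}{m},\qquad \max_t\operatorname{rms}_t(\varepsilon)\le62\,\tau^2\Gamma_\infty\sqrt{\frac{\log m}{m}}. \tag{2}
$$

The growth of the graph does not appear. The rate is the same on an expander, where a fixed proportion of a ball lies on its boundary, as on a line. The bounds average over $v$. If the model is invariant under a group acting transitively on $V$, then the single-site errors with $O=O_m(\{(v,t)\})$ do not depend on $v$, and the bound on $\operatorname{rms}_t$ holds for each of them.

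To implement the approximation, fix $K\subseteq V$. Following Rimella and Whiteley, let $N^m_f(K)$ be the factors within distance $2m+1$ of $K$ in the factor graph, and $N^m_v(K)$ the chains within distance $2m+2$.

> **Algorithm 1 (localized filter and smoother).** For each $K$ of interest:
>
> 1. Keep the factors $N^m_f(K)$ and the chains $N^m_v(K)$.
> 2. Run the exact forward pass on this sub-model, followed by the backward pass if smoothing.
> 3. Return the marginals on $K$.

Because the chains are independent, this computes marginals of $\Pi_O$ for $O=N^m_f(K)\times\{1,\dots,T\}$. This set contains $O_m(K\times\{t\})$, so Theorem 3 applies.

With $n=\operatorname{card}(N^m_v(K))$, the cost for one $K$ is $O\big(T\,[n+\operatorname{card}(N^m_f(K))]\,L^{n+1}\big)$. If the degrees, $\tau$ and $\Gamma_2$ are bounded, any fixed accuracy for the single-site marginals is thus reached at total cost $O(MT)$, and filtering is online. The implied constant is exponential in $n$, as it is for the Graph Filter.

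Theorem 3 localizes in time as well as in space, which has the following consequence.

**Corollary 4.** *Let $m\ge8$ and $1\le s<t-m$. Then*
$$
\frac1M\sum_{v\in V}\mathbb E\big\|\mathbb P(X_t\in\cdot\mid Y_1,\dots,Y_t,X_s)-\pi_t\big\|_{\{v\}}\le124\,\tau^2\Gamma_\infty\sqrt{\frac{\log m}{m}} .
$$

The filter therefore forgets at a dimension-free rate at every noise level. This contrasts with the phase transition found by Rebeschini and van Handel (2015b).

### 3.3 Graph Filter and Graph Smoother

The Graph Filter also projects, at every step, onto distributions that factorize over a partition $\mathcal K$ of $V$. Let $\tilde\pi_0$ be the law of $X_0$, and let $\hat\pi_t$ be the one-step prediction from $\tilde\pi_{t-1}$. Then $\tilde\pi_t=\bigotimes_{K\in\mathcal K}\tilde\pi^K_t$, where
$$
\tilde\pi^K_t(x^K)\propto\hat\pi^K_t(x^K)\,\tilde g^K_t(x^K),\qquad \tilde g^K_t(x^K)=\sum_{z\in\mathbb X^{V\setminus K}}\hat\pi_t^{V\setminus K}(z)\prod_{f\in N^m_f(K)}g^f_t\big((x^K,z)^{N(f)},Y^f_t\big). \tag{3}
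$$
The Graph Smoother $\tilde\pi_{t|T}$ applies the exact backward recursion to these distributions, starting from $\tilde\pi_{T|T}=\tilde\pi_T$. Let $\delta$ be the fraction of chains that share a factor with a chain in another block.

**Theorem 5.** *For every partition $\mathcal K$ and every $m\ge0$, there are numbers $\varepsilon_i\ge0$ such that $\mathbb E\|\tilde\pi_{t|T}-\pi_{t|T}\|_J\le\sum_{v\in J}\varepsilon_{v,t}$ for all $J\subseteq V$ and $1\le t\le T$, and*
$$
\operatorname{rms}(\varepsilon)\le\tau\sqrt{2\Gamma_1\delta},\qquad\max_t\operatorname{rms}_t(\varepsilon)\le5\,\tau^2\Gamma_1\,\delta^{1/4}.
$$

For nearest-neighbour factors on a $d$-dimensional lattice cut into cubes of side $b$, we have $\delta\le2d/b$. On an expander, small blocks cannot have small $\delta$, and Algorithm 1 is the method with a guarantee.

## 4 Examples

**The Gaussian chain.** The synthetic experiments of Rimella and Whiteley use $L=2$, a common transition matrix $\hat p$, and $Y^f_t\sim N\big(c(X^f_t+X^{f+1}_t),\sigma^2\big)$. Let $\hat p$ be any positive transition matrix, and put
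$$
\beta=\log\frac{\hat p(0,0)\hat p(1,1)}{\hat p(0,1)\hat p(1,0)} .
$$
Exchange the two states of every odd-numbered chain. The interaction of each observation link becomes $(c^2/\sigma^2)\,x^fx^{f+1}$, which is supermodular. If $\beta<0$, also exchange the states of all chains at odd times. Assumption A then holds, with
$$
\Gamma_\infty\le1+2c^2/\sigma^2+2|\beta|,\qquad \rho=|\hat p(0,0)-\hat p(1,0)|,\qquad\chi=c^2/\sigma^2 .
$$
All our results apply, for every $c$, $\sigma$ and $\hat p$. The same relabelling works on any bipartite graph.

**Differences and comparisons.** A concave function of a difference is supermodular. So we may take $g^f_t(x,y)=\varphi_y(x^v-x^w)$ on any graph, with $\varphi_y$ positive and log-concave. This includes differences observed in Gaussian or Laplace noise. It also includes the logistic and probit match outcomes used in dynamic skill rating (Duffield et al., 2024).

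Irreducible continuous-time birth-and-death chains, sampled at discrete times, have admissible transitions (Karlin and McGregor, 1959). The proof of Theorem 3 is unchanged if links whose likelihood is constant in $x$ are omitted, so the comparison graph may vary with time.

**Counts.** Poisson observations with mean $a+b(x^v+x^w)$, where $a,b>0$, are admissible on a bipartite graph. With bounded degrees $\Gamma_\ell=O(\ell)$, so the rates in (2) lose one factor of $\log m$. The London Underground model of Rimella and Whiteley is not covered; in particular, its interchange stations sum more than two chains.

**The role of the hypotheses.** Attractiveness cannot be dropped from Theorem 3. The synchronization models on random regular graphs for which El Alaoui and Montanari (2021) show that local estimates fail are FHMMs with $T=1$.

Nor can the expectation over the data be replaced by a supremum. In the Gaussian chain take $T=M$, uniform initial laws, a symmetric $\hat p$, and $y^f_t=c$ throughout. The relabelled posterior is the zero-field Ising model on a square. By Peierls' argument it has long-range order when $c/\sigma$ and $\beta$ are large. Sending all the $y^1_t$ to infinity fixes the first two chains and biases the marginals across the square. The localized marginals that do not see the first factor remain uniform.

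## 5 Conclusion

For attractive FHMMs, localization is accurate uniformly in dimension, time and graph geometry, however informative the observations are. The variational objective also controls the error of the marginals.

Our rates are polynomial and averaged over the chains. Under weak interaction, Dobrushin's method gives exponential decay at each chain. We do not know whether exponential decay holds in the generality of Theorem 3. Corollary 2 concerns the global variational optimum, and it remains to determine when the usual fixed-point iterations find it.

## Appendix A. Proofs

### A.1 Samplers

Order $I$ by time, and arbitrarily within each time. Let $(U_i)_{i\in I}$ and $\Theta$ be independent uniform variables on $(0,1)$, independent of $Y$.

A *sampler* is specified by thresholds
$$
1=G_{i,0}\ge G_{i,1}\ge\dots\ge G_{i,L}=0,
$$
where $G_i$ is a measurable function of $(Y,\Theta,U_{<i})$. Its output $Z\in\mathbb X^I$ is defined by $\{Z_i\ge k\}=\{U_i<G_{i,k}\}$. We denote the sampler by $Z$ as well.

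The thresholds depend on the earlier uniform variables, not just on the earlier outputs. Hence the coordinatewise maximum and minimum of two samplers are samplers, whose thresholds are the maxima and minima of the two sets of thresholds. Using one sampler on some sites and another on the rest also gives a sampler.

Put $\eta(x)=-x\log x$ and $h(G_i)=\sum_{k=0}^{L-1}\eta(G_{i,k}-G_{i,k+1})$. Define
$$
\mathcal D(Z)=\mathbb E[-\log\Pi(Z)]-\sum_{i\in I}\mathbb E\,h(G_i).
$$
The term $\mathbb E\,h(G_i)$ is the conditional entropy of $Z_i$ given $(Y,\Theta,U_{<i})$. It is at most the conditional entropy of $Z_i$ given $(Y,Z_{<i})$. The chain rule gives the first inequality below. The second follows from joint convexity of divergence and $\mathbb E\,\Pi=\mu$:
$$
\mathcal D(Z)\ \ge\ \mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z\mid Y)\,\|\,\Pi\big)\ \ge\ \mathrm{KL}\big(\mathrm{Law}(Z)\,\|\,\mu\big). \tag{4}
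$$

The *canonical sampler* of a data-dependent distribution $Q$ has $G_{i,k}=Q(x_i\ge k\mid x_{<i}=Z_{<i})$. Its output has law $Q$ given $Y$, and for it the first inequality in (4) is an equality. Let $\xi$ be the canonical sampler of $\Pi$. Then $\xi$ is a function of $(Y,U)$, its law is $\mu$, and $\mathcal D(\xi)=0$.

The next lemma is a standard concentration estimate, in the spirit of Marton (1996).

**Lemma 6.** *Let $\nu$ be a distribution on $\mathbb X^I$, and let $d_i=\mathbb E_\nu x_i-\mathbb E_\mu x_i$. Then $\sum_id_i^2\le\frac{\tau^2}{2}\mathrm{KL}(\nu\|\mu)$.*

*Proof.* For $c\in\mathbb R^I$, form the Doob martingale of $\sum_ic_iX_i$ by revealing the sites in order. The increment at $(v,t)$ depends on $X^v_t$ only through $\sum_{s\ge t}c_{v,s}\mathbb E[X^v_s\mid X^v_t]$. Its conditional range therefore has length at most
$$
r_{v,t}=(L-1)\sum_{s\ge t}\rho^{s-t}|c_{v,s}|.
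$$
Young's convolution inequality gives $\sum_i r_i^2\le\tau^2\sum_i c_i^2$. By Hoeffding's lemma,
$$
\log\mathbb E\exp\sum_ic_i(X_i-\mathbb EX_i)\le\frac{\tau^2}{8}\sum_i c_i^2 .
$$
The Gibbs variational principle then gives $\sum_i c_id_i\le\mathrm{KL}(\nu\|\mu)+\frac{\tau^2}{8}\sum_i c_i^2$. Take $c=4d/\tau^2$. ∎

**Proposition 7.** *Every sampler $Z$ satisfies*
$$
\sum_{i\in I}\big(\mathbb E|Z_i-\xi_i|\big)^2\le\tau^2\,\mathcal D(Z).
$$

*Proof.* For numbers $a\ge b$ and $a'\ge b'$ in $[0,1]$,
$$
\eta\big((a\vee a')-(b\vee b')\big)+\eta\big((a\wedge a')-(b\wedge b')\big)\ge\eta(a-b)+\eta(a'-b').
$$
To see this, suppose without loss of generality that $a\ge a'$. If $b\ge b'$ the two sides agree. Otherwise $a-b'$ and $a'-b$ lie between $a'-b'$ and $a-b$ and have the same sum as these two numbers, so concavity of $\eta$ applies.

Thus $h$ is supermodular. By (1), so is $\log\Pi$. Hence
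$$
\mathcal D(Z\vee\xi)+\mathcal D(Z\wedge\xi)\le\mathcal D(Z)+\mathcal D(\xi)=\mathcal D(Z).
$$
Since $\xi$ has law $\mu$, the mean of $(Z\vee\xi)_i$ exceeds the prior mean by $d^+_i=\mathbb E(Z_i-\xi_i)_+$. Likewise the mean of $(Z\wedge\xi)_i$ falls short of it by $d^-_i=\mathbb E(\xi_i-Z_i)_+$. By (4) and Lemma 6,
$$
\sum_i(d^+_i+d^-_i)^2\le2\sum_i\big[(d^+_i)^2+(d^-_i)^2\big]\le\tau^2\big[\mathcal D(Z\vee\xi)+\mathcal D(Z\wedge\xi)\big]\le\tau^2\mathcal D(Z).\qquad∎
$$

### A.2 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Let $Z$ be the canonical sampler of $Q$, and put $\varepsilon_i=\mathbb E|Z_i-\xi_i|$. Given $Y$, the pair $(Z,\xi)$ is a coupling of $Q$ and $\Pi$. Hence $\mathbb E\|Q-\Pi\|_J\le\mathbb P(Z_J\ne\xi_J)\le\sum_{i\in J}\varepsilon_i$. Now apply Proposition 7, using $\mathcal D(Z)=\mathbb E\,\mathrm{KL}(Q\|\Pi)$. ∎

*Proof of Corollary 2.* As in correlation rounding (Jain et al., 2019), we compare with the product $Q'$ of the $M$ path marginals of $\Pi$. Its entropy is at least that of $\Pi$, so
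$$
\mathrm{KL}(Q\|\Pi)\le\mathrm{KL}(Q'\|\Pi)\le\mathbb E_\Pi\log\Pi-\mathbb E_{Q'}\log\Pi .
$$
Only the two-chain interactions in (1) contribute to this difference. Each has the form $\sum_{k,l\ge1}\Delta_{kl}\mathbf 1\{x^v_t\ge k\}\mathbf 1\{x^w_t\ge l\}$, where the $\Delta_{kl}\in[0,\chi]$ are the mixed second differences.

Under a log-supermodular distribution, increasing functions have nonnegative covariance (Fortuin et al., 1971). The difference is therefore at most
$$
\chi\sum_t\sum_{\{v,w\}:\,v\ne w}\mathrm{Cov}_\Pi(x^v_t,x^w_t)\le\frac\chi2\sum_t\mathrm{Var}_\Pi\Big(\sum_vx^v_t\Big).
$$
Each expected posterior variance is at most the prior variance, which is at most $M(L-1)^2/4$. So $\mathbb E\,\mathrm{KL}(Q\|\Pi)\le\chi MT(L-1)^2/8$, and Theorem 1 applies. ∎

### A.3 Rounding the exact sampler to a local one

From now on $G$ denotes the thresholds of $\xi$. For $r\ge0$ and $1\le k\le L-1$, put
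$$
\mathcal F^r_i=\sigma\big(U_j,\ j\in B_r(\{i\});\ \ Y_e,\ e\in O_r(\{i\})\big),\qquad a^r_{ik}=\mathbb P(\xi_i\ge k\mid\mathcal F^r_i).
$$
We measure how far $\xi_i$ is from being local by
$$
\alpha^r_i=\frac1{L-1}\sum_{k=1}^{L-1}\mathbb E\big|\mathbf 1\{\xi_i\ge k\}-a^r_{ik}\big|=\frac2{L-1}\sum_{k=1}^{L-1}\mathbb E\,\mathrm{Var}\big(\mathbf 1\{\xi_i\ge k\}\mid\mathcal F^r_i\big).
$$
This lies in $[0,1]$ and is non-increasing in $r$.

**Lemma 8.** *Let $R\ge1$ be an integer, $2\le\ell<\infty$ and $q=\ell/(\ell-1)$. There is a sampler $Z$, with thresholds $\tilde G$, such that for all sites $i$ and links $e$:*

*(a)* $\mathbb E\,h(\tilde G_i)\ge\mathbb E\,h(G_i)$;

*(b)* $(L-1)\,\alpha^{2R}_i\le\mathbb E|Z_i-\xi_i|\le(L-1)\,\alpha^R_i$;

*(c)* $\mathbb E\,u_i(Z_i)=\mathbb E\,u_i(\xi_i)$;

*(d)* $\displaystyle \mathbb EH_e(\xi)-\mathbb EH_e(Z)\le\frac{(\ell-1)(L-1)}{R}\,\|\lambda_e\|_{\mathbb L^\ell}\sum_{i\in S_e}(\alpha^R_i)^{1/q}$.

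*Proof.* A bar will denote the average over $r\in\{R,\dots,2R-1\}$. Define $Z$ by
$$
\{Z_i\ge k\}=\{\Theta<\bar a_{ik}\}.
$$

*$Z$ is a sampler.* Let $\kappa^r_i$ be the conditional law of the vector $G_i$ given the generators of $\mathcal F^r_i$ other than the $U_j$ with $j\ge i$. Those omitted variables are independent of $(Y,U_{<i})$, and $G_i$ is a function of $(Y,U_{<i})$. Writing $\gamma$ for a generic threshold vector, we get $a^r_{ik}=\kappa^r_i(\gamma_k>U_i)$. Hence $\bar a_{ik}=\bar\kappa_i(\gamma_k>U_i)$, where $\bar\kappa_i$ is a function of $(Y,U_{<i})$. For $0\le k\le L$ put
$$
\tilde G_{i,k}=\inf\{u\ge0:\ \bar\kappa_i(\gamma_k>u)\le\Theta\}.
$$
This is a function of $(Y,\Theta,U_{<i})$, and it decreases from $1$ to $0$ as $k$ increases. By right-continuity, for $u\ge0$,
$$
u<\tilde G_{i,k}\iff\Theta<\bar\kappa_i(\gamma_k>u). \tag{5}
$$
Taking $u=U_i$ shows that these thresholds have output $Z$.

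*(a)* Condition on $(Y,U_{<i})$, and let $\mathbb P_\Theta$ and $\mathbb E_\Theta$ refer to $\Theta$ alone. By (5), $\tilde G_{i,k}$ has the law of $\gamma_k$ under $\bar\kappa_i$. Also by (5), for $u,c\ge0$,
$$
\begin{aligned}
\mathbb P_\Theta\big(\tilde G_{i,k}>u+c,\ \tilde G_{i,k+1}\le u\big)&=\big[\bar\kappa_i(\gamma_k>u+c)-\bar\kappa_i(\gamma_{k+1}>u)\big]_+\\
&\le\bar\kappa_i\big(\gamma_k>u+c,\ \gamma_{k+1}\le u\big).
\end{aligned}
$$
Integrating over $u\ge0$ gives
$$
\mathbb E_\Theta\big(\tilde G_{i,k}-\tilde G_{i,k+1}-c\big)_+\le\int(\gamma_k-\gamma_{k+1}-c)_+\,d\bar\kappa_i .
$$
The differences $\tilde G_{i,k}-\tilde G_{i,k+1}$ and $\gamma_k-\gamma_{k+1}$ lie in $[0,1]$ and have the same mean. On $[0,1]$, the concave function $\eta$ is a uniform limit of affine functions minus nonnegative combinations of the functions $(\cdot-c)_+$. Summing over $k$ therefore gives $\mathbb E_\Theta h(\tilde G_i)\ge\int h\,d\bar\kappa_i$. Since $\mathbb E\,\bar\kappa_i$ is the law of $G_i$, (a) follows.

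*(b)* Integrating out $\Theta$,
$$
\mathbb E|Z_i-\xi_i|=\sum_k\mathbb E\big|\bar a_{ik}-\mathbf 1\{\xi_i\ge k\}\big|=(L-1)\,\bar\alpha_i .
$$
The last equality holds because the differences $a^r_{ik}-\mathbf 1\{\xi_i\ge k\}$ have a common sign as $r$ varies. Monotonicity of $\alpha^r_i$ in $r$ gives (b).

*(c)* By the tower property, $\mathbb P(Z_i\ge k\mid\mathcal F^0_i)=\mathbb E[\bar a_{ik}\mid\mathcal F^0_i]=\mathbb P(\xi_i\ge k\mid\mathcal F^0_i)$. The function $u_i$ is $\mathcal F^0_i$-measurable and integrable, so (c) follows.

*(d)* Let $\mathcal F^r_e$ be the $\sigma$-field generated by the $\mathcal F^r_j$, $j\in S_e$. For every $i\in S_e$,
$$
\mathcal F^r_i\subseteq\mathcal F^r_e\subseteq\mathcal F^{r+1}_i. \tag{6}
$$
Let $\nu^r$ be the conditional law of $\xi_{S_e}$ given $\mathcal F^r_e$, and put $b^r_{ik}=\nu^r(x_i\ge k)$. Define $Z^e\in\mathbb X^{S_e}$ by $\{Z^e_i\ge k\}=\{\Theta<\bar b_{ik}\}$. Given $(Y,U)$, the law of $Z^e$ has the same one-site marginals as $\bar\nu$, and its support is totally ordered.

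Such a law maximizes the mean of any supermodular function among all laws with those marginals (Lorentz, 1953). Indeed, among the maximizers choose one that also maximizes the mean of $(\sum_ix_i)^2$. If it charged two incomparable points, moving equal mass from them to their maximum and minimum would contradict this choice. So its support is totally ordered, and a law with totally ordered support is determined by its marginals.

The function $H_e$ is $\mathcal F^r_e$-measurable for every $r$. It follows that
$$
\mathbb EH_e(Z^e)\ge\mathbb E\int H_e\,d\bar\nu=\mathbb EH_e(\xi).
$$
Next, $|H_e(Z^e)-H_e(Z)|\le\lambda_e\sum_{i\in S_e}|Z^e_i-Z_i|$. Integrating out $\Theta$ and applying Hölder's inequality,
$$
\mathbb EH_e(\xi)-\mathbb EH_e(Z)\le\|\lambda_e\|_{\mathbb L^\ell}\sum_{i\in S_e}\sum_{k=1}^{L-1}\|\bar b_{ik}-\bar a_{ik}\|_{\mathbb L^q}. \tag{7}
$$

By (6), the sequence
$$
a^R_{ik},\ b^R_{ik},\ a^{R+1}_{ik},\ b^{R+1}_{ik},\ \dots,\ b^{2R-1}_{ik},\ \mathbf 1\{\xi_i\ge k\}
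$$
is a martingale, and $R(\bar b_{ik}-\bar a_{ik})$ is the sum of every second increment. Burkholder's (1984) inequality states that, for martingale differences $d_n$, constants $|c_n|\le1$ and $1<q\le2$,
$$
\Big\|\sum_n c_nd_n\Big\|_{\mathbb L^q}\le\frac1{q-1}\Big\|\sum_n d_n\Big\|_{\mathbb L^q}.
$$
Here $1/(q-1)=\ell-1$, and the sum of all the increments is bounded by one in absolute value. Therefore
$$
\|\bar b_{ik}-\bar a_{ik}\|_{\mathbb L^q}\le\frac{\ell-1}{R}\Big(\mathbb E\big|\mathbf 1\{\xi_i\ge k\}-a^R_{ik}\big|\Big)^{1/q}.
$$
Substituting in (7) and applying Jensen's inequality to the sum over $k$ gives (d). ∎

The factor $1/R$ in (d) plays the part of a surface-to-volume ratio. It comes from cancellation between martingale increments, which is why the geometry of the graph does not enter.

### A.4 Proofs of Theorem 3 and Corollary 4

For an interval $W\subseteq\{1,\dots,T\}$, let $\partial W$ be the set of $t\in W$ having a neighbour in $\{1,\dots,T\}\setminus W$. For $\zeta\in(0,1]$, call a probability vector $\omega$ on $\{1,\dots,T\}$ a *$\zeta$-weight* if it is uniform, or if $\omega_t\propto(1-\zeta)^{|t-t_0|}$ for some $t_0\in\{1,\dots,T\}$, with $0^0=1$. In the second case $\omega_{t_0}\ge\zeta/2$.

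**Lemma 9.** *Suppose that nonnegative sequences satisfy $\sum_{t\in W}x_t\le\sum_{t\in W}y_t+\sum_{t\in\partial W}z_t$ for every interval $W$. Then $\sum_t\omega_tx_t\le\sum_t\omega_t(y_t+\zeta z_t)$ for every $\zeta$-weight $\omega$.*

*Proof.* For the uniform weight take $W=\{1,\dots,T\}$. Otherwise take $W_j=\{t:|t-t_0|\le j\}$, multiply by $\zeta(1-\zeta)^j$, and sum over $j\ge0$. The windows containing $t$ have total weight $(1-\zeta)^{|t-t_0|}$, and $t\in\partial W_j$ only if $j=|t-t_0|$. ∎

*Proof of Theorem 3.* Set $\varepsilon_i=(L-1)\alpha^m_i$.

*Step 1: coupling.* Fix $J$ and $O\supseteq O_m(J)$, and let $\mathcal Y=\sigma(Y_e,\ e\in O)$. Let $Y'$ be a conditionally independent copy of $Y$ given $\mathcal Y$, with $(Y,Y')$ independent of $U$. Let $\xi'$ be computed from $(Y',U)$ as $\xi$ is from $(Y,U)$.

Given $Y$, the variables $\xi$ and $\xi'$ have laws $\Pi$ and $\Pi_O$. They are also conditionally i.i.d. given $\mathcal Y\vee\sigma(U)$, which contains $\mathcal F^m_i$ for $i\in J$. Hence
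$$
\mathbb E\|\Pi-\Pi_O\|_J\le\sum_{i\in J}\mathbb E|\xi_i-\xi'_i|=\sum_{i\in J}\sum_k2\,\mathbb E\,\mathrm{Var}\big(\mathbf 1\{\xi_i\ge k\}\mid\mathcal Y,U\big)\le\sum_{i\in J}\varepsilon_i .
$$

*Step 2: an inequality between scales.* We may assume $\Gamma_\ell<\infty$. Take $Z$ from Lemma 8. For an interval $W$, let $Z^W$ be the sampler that uses $Z$ on $V\times W$ and $\xi$ elsewhere. By (1), parts (a) and (c) of the lemma, and $\mathcal D(\xi)=0$,
$$
\mathcal D(Z^W)\le\sum_e\big[\mathbb EH_e(\xi)-\mathbb EH_e(Z^W)\big].
$$
Links outside $V\times W$ contribute zero, and links inside it are bounded by (d). Any other link is a transition link with exactly one site $i$ in $V\times W$, and that site lies in $V\times\partial W$. By (b) it contributes at most $\lambda_e(L-1)\alpha^R_i\le\lambda_e(L-1)(\alpha^R_i)^{1/q}$.

Apply Proposition 7 to $Z^W$, and use the lower bound in (b). With $C=\tau^2\Gamma_\ell/(L-1)\ge1$, we obtain
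$$
\sum_{i\in V\times W}(\alpha^{2R}_i)^2\le C\bigg[\frac{\ell-1}{R}\sum_{i\in V\times W}(\alpha^R_i)^{1/q}+\sum_{i\in V\times\partial W}(\alpha^R_i)^{1/q}\bigg]. \tag{8}
$$

*Step 3: iteration.* Let $\zeta=\ell/m$, fix a $\zeta$-weight $\omega$, and put
$$
A_r=\Big(\frac1M\sum_{v,t}\omega_t(\alpha^r_{v,t})^2\Big)^{1/2}.
$$
For $R\le m$ we have $(\ell-1)/R+\zeta\le2\ell/R$. So (8), Lemma 9 and Jensen's inequality give
$$
A_{2R}^2\le\frac{2C\ell}{R}\,A_R^{1/q}.
$$
Let $D=8C\ell$ and $\theta=\ell/(\ell+1)$, so that $1+\theta/q=2\theta$. We claim that $A_R\le(D/R)^\theta$ for every power of two $R\le m$. This holds for $R=1$, because $A_1\le1$. If it holds for $R$, then
$$
A_{2R}^2\le\tfrac14(D/R)^{2\theta}\le\big(D/(2R)\big)^{2\theta},
$$
which proves the claim. Since $A_r$ is non-increasing,
$$
A_m\le(2D/m)^\theta\le16\,C\ell\,m^{-\theta}=E_m/(L-1).
$$

The uniform weight gives $\operatorname{rms}(\varepsilon)\le E_m$. The weight centred at $t$ gives $\operatorname{rms}_t(\varepsilon)^2\le(2/\zeta)E_m^2$. Finally, for $m\ge8$ take $\ell=\log m$. Then $m^{-\theta}\le\mathrm e/m$, which gives (2). ∎

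*Proof of Corollary 4.* Take $T=t$. At each site $(v,s)$ add an observation which reports $X^v_s$ with probability $1-\epsilon$, and a uniform state otherwise. Its interaction is zero, so Assumption A, $\Gamma_\infty$ and $\tau$ are unaffected. No new observation belongs to any $O_m(\{(w,t)\})$.

By Theorem 3, the filters of the original and the enlarged model are close to the same localized distributions. The triangle inequality bounds the average distance between them by twice the second bound in (2). Now let $\epsilon\to0$. The probability that all the reports are correct tends to one. On that event, Bayes' formula shows that the enlarged filter converges to the filter given $X_s$. ∎

### A.5 Proof of Theorem 5

For fixed data, (3) is the exact forward recursion for block $K$ with likelihoods $\tilde g^K_t$. Hence $\tilde\pi_{t|T}$ is the time-$t$ marginal of
$$
\tilde\Pi(x)\propto\mu(x)\prod_t\prod_{K\in\mathcal K}\tilde g^K_t(x^K_t).
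$$

*Step 1: comparing $\tilde\Pi$ with $\Pi$.* Call a factor *cut* if it meets more than one block. The set $N^m_f(K)$ contains every factor that meets $K$. Take out of the sum in (3) the single-site terms for $v\in K$ and the interactions of factors contained in $K$. The logarithm of what remains is
$$
\log\sum_zw(z)\exp\Big(\sum_{f\text{ cut},\ f\text{ meets }K}H_{(f,t)}(x^K,z)\Big),
$$
with weights $w\ge0$ that do not depend on $x^K$. Its oscillation in $x^K$ is at most the sum of the corresponding $\lambda_{(f,t)}$.

Let $\Psi_t$ be the sum of these expressions over $K$, minus $\sum_{f\text{ cut}}H_{(f,t)}$. Then
$$
\log\tilde\Pi(x)=\text{const}+\log\Pi(x)+\sum_t\Psi_t(x_t),\qquad\mathbb E\big[\max\Psi_t-\min\Psi_t\big]\le2\Gamma_1\delta M. \tag{9}
$$
The bound holds because each of the two parts of $\Psi_t$ has oscillation at most $\sum_v\sum_{f\in N(v)}\lambda_{(f,t)}$, where $v$ runs over the $\delta M$ chains joined to a cut factor.

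*Step 2: exchanging samplers on a window.* Let $\tilde\xi$ be the canonical sampler of $\tilde\Pi$, and put $\varepsilon_i=\mathbb E|\tilde\xi_i-\xi_i|$. The local total variation bound follows by coupling, as in Theorem 1. Define $\tilde{\mathcal D}$ as $\mathcal D$, with $\tilde\Pi$ in place of $\Pi$. The argument for the first inequality in (4) gives $\tilde{\mathcal D}\ge0$ and $\tilde{\mathcal D}(\tilde\xi)=0$.

Fix an interval $W$. Let $Z$ use $\tilde\xi$ on $V\times W$ and $\xi$ elsewhere, and let $Z'$ do the opposite. The entropy terms of $Z$ and $Z'$ add up to those of $\xi$ and $\tilde\xi$. Therefore
$$
\mathcal D(Z)\le\mathcal D(Z)+\tilde{\mathcal D}(Z')=\mathbb E\log\frac{\Pi(\xi)\,\Pi(\tilde\xi)}{\Pi(Z)\,\Pi(Z')}+\sum_{t\in W}\mathbb E\big[\Psi_t(\tilde\xi_t)-\Psi_t(\xi_t)\big].
$$
In the first term everything cancels except the transition links with exactly one site $i$ in $V\times W$. Each of these contributes at most $2\lambda_e\varepsilon_i$. Proposition 7 and (9) now give
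$$
\sum_{t\in W}\operatorname{rms}_t(\varepsilon)^2\le2\tau^2\Gamma_1\Big[\delta\operatorname{card}(W)+\sum_{t\in\partial W}\operatorname{rms}_t(\varepsilon)\Big].
$$

*Step 3: conclusion.* Taking $W=\{1,\dots,T\}$ proves the first bound of the theorem, and also the second if $\delta=0$.

If $\delta>0$, let $\zeta=\sqrt\delta$ and let $\omega$ be the $\zeta$-weight centred at $t_0$. Put $A^2=\sum_t\omega_t\operatorname{rms}_t(\varepsilon)^2$ and $c=2\tau^2\Gamma_1\ge2$. Lemma 9 and Jensen's inequality give $A^2\le c\delta+c\sqrt\delta\,A$. Hence $A\le(c+1)\sqrt\delta\le3\tau^2\Gamma_1\sqrt\delta$, and
$$
\operatorname{rms}_{t_0}(\varepsilon)\le\sqrt{2/\zeta}\,A\le5\,\tau^2\Gamma_1\,\delta^{1/4}.\qquad∎
$$
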